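# Mixing and non-mixing of the square of a long-memory Gaussian sequence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mixing properties of even functions of a long-memory Gaussian sequence with square summable covariances are studied. For fractionally integrated noise with parameter $0<d<1/6$, every even function is shown to be absolutely regular and $\rho$-mixing at a polynomial rate, although the sequence itself is not strongly mixing. On the other hand, there is $d_0<1/4$ such that its square is not strongly mixing for $d_0\le d<1/4$, although the square has short memory. Absolute regularity holds more generally when the covariance is non-increasing, the spectral density is in $L^3$, and its reciprocal is integrable with non-positive Fourier coefficients at non-zero lags. The negative result also covers fractional Gaussian noise, and carries Rosenblatt's example below his threshold $1/4$. The range $1/6\le d<d_0$ is not decided.

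*MSC:* primary 60G10; 60G15

*Keywords:* Absolute regularity; Gaussian subordination; Hermite rank; Long memory; Strong mixing

## 1. Introduction

Let $(X_i)_{i\in\mathbb Z}$ be a centered stationary Gaussian sequence with unit variance, covariance $r$ and spectral density $f$, so that $r(k)=(2\pi)^{-1}\int_{-\pi}^{\pi}e^{ik\theta}f(\theta)\,d\theta$. It has *long memory* with parameter $d\in(0,1/2)$ if $r(k)\sim ck^{2d-1}$ with $c>0$. Given a measurable real function $G$, put $Y_i=G(X_i)$.

Ben Hariz [5] derives uniform central limit theorems from a Rosenthal inequality. He treats $\alpha$-mixing, $\rho$-mixing and Gaussian sequences as three separate applications. For the empirical distribution function of $Y$, his condition, like that of Csörgő and Mielniczuk [7], is

$$\sum_k|r(k)|^m<\infty,\tag{1}$$

where $m$ is the Hermite rank of the family $\{1_{G\le x}\}$. If $G$ is even then $m\ge2$, so (1) holds for every $d<1/4$. We ask whether $Y$ is then in fact mixing, so that the third application would be a case of the first two. The basic example is $Y_i=X_i^2$, of which every even function is a function.

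The closest earlier results are negative. By Kolmogorov and Rozanov [11], a long-memory Gaussian sequence is not strongly mixing. In 1961, Rosenblatt [16] showed that $X_i^2$ is not strongly mixing when

$$r(k)=(1+k^2)^{d-1/2},\qquad d>1/4 .$$

Bai and Taqqu [3] proved that a short-memory polynomial in $X_i$ is not strongly mixing if some polynomial of it has long memory. They observe that this criterion does not reach the square.

These arguments exhibit one fixed function with long memory. For the square with $d<1/4$ there is none: every square integrable even function of finitely many $X_i$ has summable covariances and satisfies the central limit theorem (Arcones [2]). We know of no published result that decides whether the square is strongly mixing for some $0<d<1/4$.

One might therefore expect mixing either throughout $(0,1/4)$ or nowhere in it. The main results show that both guesses are wrong for fractionally integrated noise. Its square is absolutely regular for $d<1/6$, and is not strongly mixing on an interval immediately below $1/4$. Section 2 states the theorems, Section 3 applies them to standard models, and Section 4 contains the proofs.

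## 2. Main results

**Definition 1.** For two $\sigma$-fields $\mathscr A$ and $\mathscr B$, let

$$\alpha=\sup_{E\in\mathscr A,\,E'\in\mathscr B}|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|,\qquad \beta=\mathbb E\sup_{E'\in\mathscr B}|\mathbb P(E'|\mathscr A)-\mathbb P(E')|,$$

and let $\rho$ be the maximal correlation between $L^2(\mathscr A)$ and $L^2(\mathscr B)$. We write $\alpha(n),\beta(n),\rho(n)$ when $\mathscr A=\sigma(Y_i,i\le0)$ and $\mathscr B=\sigma(Y_i,i\ge n)$. The sequence is *strongly mixing*, *absolutely regular* or *$\rho$-mixing* if the corresponding coefficient tends to zero.

We use two hypotheses on $X$.

**H(+).** There are $q>0$ and numbers $J_k=J_{-k}\ge0$ with $\sum_kJ_k\le1$ such that

$$1/f(\theta)=q\Big(1-\sum_kJ_ke^{ik\theta}\Big).$$

By positivity of Fejér means, this holds whenever $1/f$ is integrable and its Fourier coefficients of non-zero index are non-positive.

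**H($A,d$).** We have $A^{-1}\le|\theta|^{2d}f(\theta)\le A$ on $[-\pi,\pi]$. Moreover, for some $c\in[A^{-1},A]$ and all $k\ge1$,

$$|r(k)-ck^{2d-1}|\le Ak^{2d-2},\qquad |r(k+2)-2r(k+1)+r(k)|\le Ak^{2d-3}.$$

**Theorem 1.** *Assume* H(+) *and that $r$ is non-increasing on $\mathbb N$. Then for $n\ge1$,*

$$\beta\big(\sigma(X_i,i\le0),\sigma(|X_i|,i\ge n)\big)^2\le 9q^3\sum_{u,v\ge n}r(u)r(u-v)r(v).\tag{2}$$

*In particular, if $f\in L^3$, then $G(X_i)$ is absolutely regular for every even $G$. If $r(k)=O(k^{2d-1})$ with $0<d<1/6$, then $\beta(n)=O(n^{3d-1/2})$.*

No smallness is required of $r$ or of $G$, and the past in (2) keeps its signs.

For the opposite direction put

$$\lambda(G)=\operatorname{Var}\mathbb E[X_0^2\mid G(X_0)]\in[0,2].$$

For even $G$, this is positive exactly when $m=2$ in (1). For the square it equals $2$.

**Theorem 2.** *For every $A$ there is $\varepsilon>0$ with the following property. If $X$ satisfies* H($A,d$)*, $G$ is even, and*

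$$\tfrac14-\varepsilon\lambda(G)\le d<\tfrac14,$$

*then $G(X_i)$ is not strongly mixing.*

The dependence is detected by statistics built recursively on longer and longer blocks. At each stage, products of pairs gain more signal than is lost to the correlations.

**Remark.** We do not compute $\varepsilon$, and we do not claim that $1/6$ or the rate in Theorem 1 is optimal. Nor do we prove that a single threshold separates the two behaviours.

## 3. Examples of application

### 3.1. Case of fractionally integrated noise

For FARIMA$(0,d,0)$, $f$ is proportional to $(1-\cos\theta)^{-d}$ and

$$r(k)=\prod_{j=0}^{k-1}\frac{j+d}{j+1-d}.$$

Thus $r$ decreases, and H($A,d$) holds with one $A$ for all $d\in[1/5,1/4]$. The binomial series gives $(1-\cos\theta)^d=1-\sum_{j\ge1}c_j\cos^j\theta$ with $c_j>0$ and $\sum c_j=1$, so H(+) holds too.

**Corollary 1.** *Let $X$ be FARIMA$(0,d,0)$.*

(a) *If $0<d<1/6$ and $G$ is even, then $\beta(n)=O(n^{3d-1/2})$ and $\rho(n)=O(n^{-\delta})$ for some $\delta>0$.*

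(b) *There is $d_0<1/4$ such that $X_i^2$ is not strongly mixing for $d_0\le d<1/4$.*

In case (a), $\sum_i\rho(2^i)<\infty$, which is the dependence condition of Corollary 2 in [5]. In case (b), condition (1) holds but no mixing theorem applies.

### 3.2. Case of mixtures of autoregressive covariances

Let $r(k)=\int_{[0,1)}s^{|k|}\,\nu(ds)$ for a probability measure $\nu$. With $u=1-\cos\theta$,

$$f=\int\frac{1-s^2}{(1-s)^2+2su}\,\nu(ds)$$

is a Stieltjes function of $u$. Its reciprocal is therefore a Bernstein function [17, Theorem 7.3]:

$$1/f=c_0+c_1u+\int_0^\infty(1-e^{-\tau u})\,\nu'(d\tau),\qquad c_0,c_1,\nu'\ge0 .$$

Since $e^{-\tau(1-\cos\theta)}$ has non-negative Fourier coefficients, H(+) holds.

**Corollary 2.** *For such a covariance, $X_i^2$ is absolutely regular whenever $f\in L^3$.*

### 3.3. Case of fractional Gaussian noise and of Rosenblatt's example

Consider fractional Gaussian noise with Hurst index $d+1/2$, and the covariance $(1+k^2)^{d-1/2}$. Their spectral densities are proportional to

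$$|1-e^{i\theta}|^2\sum_j|\theta+2\pi j|^{-2d-2}\qquad\text{and}\qquad\sum_j|\theta+2\pi j|^{-d}K_d(|\theta+2\pi j|),$$

where $K_d$ is the modified Bessel function. These formulas and Taylor expansion of the covariances give H($A,d$), uniformly for $d\in[1/5,1/4]$.

**Corollary 3.** *In both models there is $d_0<1/4$ such that $X_i^2$ is not strongly mixing for $d_0\le d<1/4$.*

## 4. Proof of main results

### 4.1. Proof of Theorem 1

We use the sign clusters of Lupu [12] (see also [13]). Lemma 1 is a tree-graph inequality in the manner of Aizenman and Newman [1]. Related bounds for the free field on the cable graph of a lattice of dimension greater than six appear in [6,19].

Let $V$ be a finite set and $J$ a symmetric matrix on $V$ with non-negative entries and spectral radius less than one. Let $\xi$ be a centered Gaussian vector with covariance

$$\Gamma=(I-J)^{-1}=\sum_{j\ge0}J^j .$$

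Then $\Gamma_{xx}\ge1$ and $J\Gamma\le\Gamma$ entrywise.

Given $\xi$, open each edge $\{x,y\}$, $x\ne y$, independently with probability $1-\exp(-2J_{xy}(\xi_x\xi_y)_+)$. Let $\omega$ be the set of open edges and $C_x$ the cluster of $x$. In the joint density of $(\xi,\omega)$, the factor $e^{J_{xy}\xi_x\xi_y}$ of an edge becomes

$$e^{-J_{xy}|\xi_x\xi_y|}\ \text{ if it is closed},\qquad 2\sinh\big(J_{xy}(\xi_x\xi_y)_+\big)\ \text{ if it is open}.\tag{3}$$

Hence, given $(|\xi|,\omega)$, the signs are constant on clusters, and they are independent and uniform from cluster to cluster. For $\chi,\chi'\in\{1,|\cdot|\}$ it follows that

$$\mathbb E[\chi(\xi_x)\chi'(\xi_y);\,y\in C_x]=\mathbb E[\chi(\xi_x)\chi'(\xi_y)\operatorname{sgn}(\xi_x\xi_y)]\le\Gamma_{xy}.\tag{4}$$

Indeed, up to exchanging $x$ and $y$, the middle term is one of

$$\Gamma_{xy},\qquad \Gamma_{xy}\sqrt{2/(\pi\Gamma_{yy})},\qquad \tfrac2\pi\arcsin\big(\Gamma_{xy}/\sqrt{\Gamma_{xx}\Gamma_{yy}}\big).$$

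**Lemma 1.** *Let $\tau_{ijkl}=\mathbb E[\xi_i\xi_j\xi_k\xi_l;\,j,k,l\in C_i]$. Then*

$$0\le\tau_{ijkl}\le6\,(T_{ij|kl}+T_{ik|jl}+T_{il|jk}),\qquad T_{ij|kl}=\sum_{u,v}\Gamma_{iu}\Gamma_{ju}\Gamma_{uv}\Gamma_{kv}\Gamma_{lv}.$$

**Proof.** *Removal of a cluster:* Let $\mathscr G_z$ be generated by $C_z$ and the restriction of $\xi$ to $C_z$. Put

$$W_z(v)=1_{v\in C_z}+\sum_{x\in C_z}J_{vx}|\xi_x| .$$

We claim that

$$\Gamma_{kl}-\mathbb E[\xi_k\xi_l1_{k,l\notin C_z}\mid\mathscr G_z]\le\sum_v\Gamma_{kv}\Gamma_{lv}W_z(v).\tag{5}$$

Let $\Gamma'$ be the inverse of the restriction of $I-J$ to $V\setminus C_z$, extended by zero. It sums the weights of the paths avoiding $C_z$, so

$$0\le\Gamma_{kl}-\Gamma'_{kl}\le\sum_{v\in C_z}\Gamma_{kv}\Gamma_{lv}.$$

This proves (5) if $k$ or $l$ lies in $C_z$.

By (3), the conditional law of $\xi$ outside $C_z$ is $N(0,\Gamma')$ reweighted by $\exp(-\sum_yb_y|\xi_y|)$, with $b_y=W_z(y)$. Denote its expectation by $\mathbb E_b$. Gaussian integration by parts gives

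$$\mathbb E_b\,\xi_k\xi_l=\Gamma'_{kl}-\sum_y\Gamma'_{ky}\,b_y\,\mathbb E_b[\xi_l\operatorname{sgn}\xi_y].$$

We now use the second Griffiths inequality [9]. It applies to even one-site measures coupled by non-negative $J_{xy}$. It states that any two products of one-site functions are non-negatively correlated, provided each factor is even or odd, and is non-negative and non-decreasing on $[0,\infty)$. Thus $\mathbb E_b[\xi_l\operatorname{sgn}\xi_y]$ is non-increasing in each coordinate of $b$. At $b=0$ it equals $\Gamma'_{ly}\sqrt{2/(\pi\Gamma'_{yy})}\le\Gamma_{ly}$, and (5) follows.

*Three points:* Put $U_{ij}(x)=\sum_u\Gamma_{iu}\Gamma_{ju}\Gamma_{ux}$ and let $\chi\in\{1,|\cdot|\}$. By (4) and $J\Gamma\le\Gamma$,

$$\mathbb E[\chi(\xi_x)W_x(u)]\le2\Gamma_{xu}.$$

The event that exactly one of $i,j$ lies in $C_x$ contributes nothing to $\mathbb E[\chi(\xi_x)\xi_i\xi_j]$, by averaging the signs. Therefore (5) gives

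$$\mathbb E[\chi(\xi_x)\xi_i\xi_j;\,i,j\in C_x]\le\operatorname{Cov}(\chi(\xi_x),\xi_i\xi_j)+2U_{ij}(x)\le3U_{ij}(x).$$

Here we used $\operatorname{Cov}(|\xi_x|,\xi_i\xi_j)=\Gamma_{ix}\Gamma_{jx}\sqrt{2/(\pi\Gamma_{xx})}\le U_{ij}(x)$. Using $J\Gamma\le\Gamma$ again,

$$\mathbb E[\xi_i\xi_j1_{j\in C_i}W_i(v)]\le3U_{ij}(v)+3\sum_xJ_{vx}U_{ij}(x)\le6U_{ij}(v).\tag{6}$$

*Four points:* Let $\sum^*$ run over the three pairings $ij|kl$. Averaging the signs gives

$$\mathbb E\,\xi_i\xi_j\xi_k\xi_l=\tau_{ijkl}+\sum\nolimits^*\mathbb E[\xi_i\xi_j\xi_k\xi_l;\,j\in C_i,\ k,l\notin C_i].$$

By Wick's formula and (4), the left side is also $\sum^*\mathbb E[\xi_i\xi_j1_{j\in C_i}]\,\Gamma_{kl}$. Subtract, and note that $\xi_i\xi_j1_{j\in C_i}$ is non-negative and $\mathscr G_i$-measurable. The lemma follows from (5) with $z=i$ and from (6). ∎

*Control of a shift:* For $\mu\in\mathbb R^V$, let $P^\mu$ be the law of $|\xi+\Gamma\mu|$, and put $m_C=\sum_{x\in C}\mu_x|\xi_x|$ for each cluster $C$. The density of $P^\mu$ with respect to $P^0$ is the conditional expectation, given $|\xi|$, of

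$$\exp\big(\langle\mu,\xi\rangle-\tfrac12\langle\mu,\Gamma\mu\rangle\big).$$

Condition on $\omega$ as well and apply Jensen's inequality. The relative entropy then satisfies

$$\mathrm{KL}(P^0\|P^\mu)\le\tfrac12\langle\mu,\Gamma\mu\rangle-\mathbb E\sum_C\log\cosh m_C .$$

Now $\mathbb E\sum_Cm_C^2=\langle\mu,\Gamma\mu\rangle$ and $\log\cosh s\ge s^2/2-s^4/12$. The quadratic terms cancel exactly, leaving

$$\mathrm{KL}(P^0\|P^\mu)\le\frac1{12}\,\mathbb E\sum_Cm_C^4=\frac1{12}\sum_{i,j,k,l}\mu_i\mu_j\mu_k\mu_l\,\tau_{ijkl}.\tag{7}$$

*End of the proof:* By H(+), the covariance of $\tilde X=\sqrt qX$ is $qr=\sum_{j\ge0}J^{*j}$. (Sum the geometric series with a factor $s^j$ and let $s\uparrow1$.) This is the Green function of the possibly killed random walk with steps $(J_k)$.

Fix $N\ge n$ and put $P=\{-N,\dots,0\}$ and $V=\{n,\dots,N\}$. Let $\tilde J_{xy}$ be the probability that the walk started at $x$ makes its first return to $P\cup V$ at $y$. On $P\cup V$ the covariance of $\tilde X$ is $\sum_j\tilde J^j=(I-\tilde J)^{-1}$. Given $\tilde X_P$, the vector $\tilde X_V$ therefore has the law of $\xi+h$, where

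$$\Gamma=(I-\tilde J_{VV})^{-1},\qquad \Gamma_{uv}\le qr(u-v),\qquad h=\Gamma\mu,\qquad \mu=\tilde J_{VP}\tilde X_P .$$

The matrix $H=\Gamma\tilde J_{VP}$ is the hitting distribution of $P$, so its entries are non-negative and its row sums are at most one. Since $r$ is non-increasing,

$$\mathbb Eh_u^2=\mathbb Eh_u\tilde X_u=q\sum_{y\in P}H_{uy}\,r(u-y)\le qr(u).$$

The Gaussian vector $\mu$ has non-negative covariances, so $\mathbb E\mu_i\mu_j\mu_k\mu_l\ge0$. We may thus average (7) over $\mu$ and insert Lemma 1:

$$\mathbb E\,\mathrm{KL}(P^0\|P^\mu)\le\frac32\sum_{u,v}\Gamma_{uv}\,\mathbb Eh_u^2h_v^2\le\frac92q^3\sum_{u,v\ge n}r(u)r(u-v)r(v).$$

The law of $|\tilde X_V|$ is the average of $P^\mu$. By the triangle inequality and Pinsker's inequality,

$$\beta\big(\sigma(X_P),\sigma(|X_V|)\big)\le2\,\mathbb E\,d_{TV}(P^\mu,P^0)\le\big(2\,\mathbb E\,\mathrm{KL}(P^0\|P^\mu)\big)^{1/2}.$$

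Letting $N\to\infty$ proves (2).

Replacing $r(k)\ge0$ by $s^{|k|}r(k)$ and letting $s\uparrow1$ shows that

$$\sum_{u,v\in\mathbb Z}r(u)r(u-v)r(v)\le\frac1{2\pi}\int f^3 .$$

So the right side of (2) tends to zero when $f\in L^3$. If $r(k)=O(k^{2d-1})$ with $0<d<1/6$, the sum over $u\ge v$ is $O(v^{6d-2})$ for each $v$. The total is $O(n^{6d-1})$, and Theorem 1 is proved.

### 4.2. Proof of Theorem 2

In this section the constants implied by $\preccurlyeq$ and $O(\cdot)$ depend only on $A$. Taking $\varepsilon\le1/40$, we may suppose $1/5\le d<1/4$. Put

$$D=1-2d\in(1/2,3/5],\qquad w(k)=(1+|k|)^{-1/2}.$$

Gaining a logarithm from a quadratic statistic is an idea used by Giacomin, Lacoin and Toninelli [8] for pinning models. Renormalisation flows of partially observed critical fields are studied, non-rigorously, by Nahum and Jacobsen [14].

We need three lemmas, which are proved in Section 4.3. Write $\phi^T$ for $\phi$ clipped at $\pm T$.

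**Lemma 2.** *Suppose $A^{-1}\le|\theta|^{2d}f\le A$ with $0<d\le1/4$. There is $p=p(A)\in(1,2)$ with the following property, where $\eta=2/p-1$. If $\phi$ and $\psi$ are functions of $(X_i)_{i\le0}$ and $(X_i)_{i\ge1}$ respectively, with $L^2$ norms at most $2$, then*

$$\|\phi-\phi^T\|_p\preccurlyeq T^{-\eta},\qquad|\operatorname{Cov}(\phi,\psi)-\operatorname{Cov}(\phi^T,\psi^T)|\preccurlyeq T^{-\eta}.$$

Fix a block length $L$. For a linear form $Z=\sum u_iX_i$, put $\ell(Z)=\sqrt c\,L^{-D/2}\sum u_i$. The next lemma refines a bound on canonical correlations due to Bai and Taqqu [4].

**Lemma 3.** *Let $Z$ and $Z'$ be linear forms in $X_1,\dots,X_L$ and in $X_{kL+1},\dots,X_{kL+L}$, where $k\ge2$ and $kL\in\mathbb N$. Then*

$$|\ell(Z)|\preccurlyeq\|Z\|_2,\qquad|\mathbb EZZ'-k^{-D}\ell(Z)\ell(Z')|\preccurlyeq k^{-D-1}\|Z\|_2\|Z'\|_2 .$$

For a bounded function $F$ of finitely many coordinates, define its *signal* at scale $L$ by

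$$a_L(F)=cL^{-D}\,\frac{d^2}{ds^2}\,\mathbb EF(X+s)\Big|_{s=0},$$

where $s$ is added to every coordinate. Suppose $F$ depends on $X_1,\dots,X_L$, and let $e$ be the linear form in these variables that represents $\ell$. The Cameron–Martin formula and Lemma 3 give

$$a_L(F)=\mathbb E[F\,(e^2-\mathbb Ee^2)],\qquad|a_L(F)|\preccurlyeq\|F\|_p.\tag{8}$$

**Lemma 4.** *Let $F$ be a bounded centered function of $X_1,\dots,X_L$ with $F(-X)=F(X)$. Let $F_k$ be its translate by $kL$, and put $a=a_L(F)$. There is $k_0=k_0(A)$ such that:*

(a) *for $k>0$ with $kL\in\mathbb N$, $\ \mathbb EF_0F_k=\frac12a^2k^{-2D}+O(\|F\|_2^2k^{-2})$;*

(b) *for integers $k\ge k_0$, $\ a_L(F_0F_k)=2a^2k^{-D}+O(\|F\|_2^2k^{-1})$;*

(c) *if $|F|\le B$ and $m\in\{3,4\}$, then for all integers $x_1,\dots,x_m$ the joint cumulant satisfies*

$$|\kappa(F_{x_1},\dots,F_{x_m})|\preccurlyeq(|a|^m+B^m\Delta^{-1/2})\,\Pi .$$

*Here $\Delta=1+\min_{i\ne j}|x_i-x_j|$, and $\Pi$ is the sum over Hamiltonian cycles on $\{1,\dots,m\}$ of the product of $w(x_i-x_j)$ along the cycle.*

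*The induction:* We shall choose a small $t>0$ depending only on $A$, and then a small $g>0$. Put

$$R=\lceil t^{-2}\rceil,\quad B=g^{-1/\eta},\quad K=\lceil e^{t^2/g}\rceil,\quad M=\lceil e^{t/g}\rceil,\quad n=KM .$$

We assume that

$$D-\tfrac12\le tg.\tag{9}$$

Below, $o(1)$ refers to $g\to0$ with $t$ fixed, uniformly in $L$, $d$ and $G$. We write $\epsilon_*$ for any quantity of the form $O(t^2)+o(1)$. Then

$$g\log n=t+\epsilon_*,\qquad g\sum_{k=K}^Mk^{-1}=t+\epsilon_*,\qquad n^{1/2-D}=1+\epsilon_*.\tag{10}$$

Any negative power of $K$ beats any power of $B$, $1/g$ and $\log n$.

Say that $\mathcal P(L)$ holds if there is a centered function $F$ of $Y_1,\dots,Y_L$ such that

$$|F|\le B,\qquad a_L(F)=\sqrt g,\qquad\sum_{|k|\le R}|\mathbb EF_0F_k|\le1 .$$

Such an $F$ is even in $X$, because $G$ is even. We show that $\mathcal P(L)$ implies $\mathcal P(nL)$. Define

$$Q_x=\sum_{k=K}^Mk^{-1/2}(F_xF_{x+k}-\mathbb EF_0F_k),\qquad\Phi_x=F_x+2\sqrt g\,Q_x,\qquad F'=n^{-1/2}\sum_{0\le x<n-M}\Phi_x .$$

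Then $F'$ is a centered function of $Y_1,\dots,Y_{nL}$.

*Control of the signal:* By Lemma 4(b) and (10),

$$a_L(\Phi_0)=\sqrt g\Big(1+4g\sum_{k=K}^Mk^{-1/2-D}+O(K^{-1/2})\Big)=\sqrt g\,(1+4t+\epsilon_*).$$

Consequently

$$a_{nL}(F')=n^{1/2-D}(1-K^{-1})\,a_L(\Phi_0)=\sqrt g\,(1+4t+\epsilon_*).\tag{11}$$

*Control of the variance:* Let $I$ be a non-empty set of integers in $[0,n-M)$. By $\mathcal P(L)$ and Lemma 4(a),

$$\Sigma:=\sum_{|k|<n}|\mathbb EF_0F_k|\le1+g\log n+O(1/R)=1+t+\epsilon_* .$$

So the covariance matrix $\mathbf C$ of $(F_x)_{0\le x<n}$ has norm at most $\Sigma$, and $\operatorname{Var}\sum_IF_x\le|I|\Sigma$.

Write $\sum_IQ_x$ as a centered quadratic form with symmetric matrix $\mathbf b$. The part of its variance that involves only covariances is

$$2\operatorname{tr}(\mathbf{bCbC})\le2\|\mathbf b\|_{HS}^2\,\Sigma^2=|I|\,\Sigma^2\sum_{k=K}^Mk^{-1}.$$

Therefore

$$|I|^{-1}\operatorname{Var}\sum_I\Phi_x\le1+5t+\epsilon_*+4\sqrt g\,E_3+4g\,E_4,\tag{12}$$

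where, with $y\in I$ and $K\le k,k'\le M$,

$$E_3=\max_{x\in I}\sum_{y,k}k^{-1/2}|\kappa(F_x,F_{x+k},F_y)|,$$

$$E_4=\max_{x\in I}\sum_{y,k,k'}(kk')^{-1/2}|\kappa(F_x,F_{x+k},F_y,F_{y+k'})| .$$

Call a configuration *close* if $\Delta\le K^{1/4}$. For the others, Lemma 4(c) gives $|\kappa|\preccurlyeq g^{m/2}\Pi$ once $g$ is small. For close ones it gives $|\kappa|\preccurlyeq B^m\Pi$. We shall use repeatedly that, by Cauchy–Schwarz,

$$\sum_zw(z-u)w(z-v)\preccurlyeq\log n\tag{13}$$

when $z$ ranges over at most $2n$ integers.

*Control of $E_3$:* By (13), the configurations that are not close contribute $\preccurlyeq g^{3/2}\log^2n$. In a close one, $y$ is within $K^{1/4}$ of $x$ or of $x+k$, and $\Pi\preccurlyeq k^{-1}$. These contribute

$$\preccurlyeq B^3K^{1/4}\sum_{k\ge K}k^{-3/2}=o(1).$$

Hence $\sqrt g\,E_3=\epsilon_*$.

*Control of $E_4$:* Put

$$w_0=w(k)w(k'),\quad w_1=w(y-x)\,w(y+k'-x-k),\quad w_2=w(y+k'-x)\,w(y-x-k).$$

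Then $\Pi=w_0w_1+w_0w_2+w_1w_2$, and so

$$(kk')^{-1/2}\,\Pi\preccurlyeq w_0^2(w_1+w_2)+w_0(w_1^2+w_2^2).$$

In the first term, sum over $y$ first. In the second, fix the two arguments of $w_1$ (or of $w_2$) and sum over $k$ first. By (13), each sum is $\preccurlyeq\log^3n$. So the configurations that are not close contribute $\preccurlyeq g^2\log^3n$.

In a close configuration, one point $z\in\{y,y+k'\}$ is within $K^{1/4}$ of $x$ or of $x+k$. Remove it from each cycle using $w(u)w(v)\le w(u+v)$. This gives

$$\Pi\preccurlyeq w(k)\,w(k')\,w(z\pm k'-x'),\qquad x'\in\{x,x+k\}.$$

Sum over $k'$, using $k'^{-1/2}\le K^{-1/2}$ and (13), then over $z$, then over $k$. The result is $\preccurlyeq B^4K^{-1/4}\log^2n=o(1)$.

Hence $gE_4=\epsilon_*$, and (12) becomes

$$|I|^{-1}\operatorname{Var}\sum_I\Phi_x\le1+5t+\epsilon_*.\tag{14}$$

*Control of neighbouring blocks:* Put $\Psi_y=M^{-1/2}\sum_{yM\le x<(y+1)M}\Phi_x$. This variable depends on a block of length $2ML$. It has $L^2$ norm at most $2$ by (14), and its signal at scale $2ML$ is $O(\sqrt g)$. Lemma 4(a) gives

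$$|\mathbb E\Psi_0\Psi_y|\preccurlyeq g/y+y^{-2},\qquad y\ge1 .$$

The translate of $F'$ by $jnL$ is $F'_j=K^{-1/2}\sum_{y=0}^{K-2}\Psi_{y+jK}$. For $j\ge1$ it follows that

$$|\mathbb EF'_0F'_j|\preccurlyeq g+K^{-1}\log K=o(1).\tag{15}$$

*Truncation:* Let $F''$ be $F'$ clipped at $\pm B/2$ and then centered. Clipping does not increase the variance. By Lemma 2 and (8), it changes the signal and the covariances in (15) by $O(B^{-\eta})=O(g)$. From (11), (14) and (15) we obtain

$$a_{nL}(F'')^2=g\,(1+8t+\epsilon_*),\qquad\sum_{|j|\le R}|\mathbb EF''_0F''_j|\le1+5t+\epsilon_* .$$

Choose $t$ so small that the $O(t^2)$ terms are below $t/2$. Then choose $g_0$ so that the $o(1)$ terms are below $t/2$ for $g\le g_0$. The function $\sqrt g\,F''/a_{nL}(F'')$ now witnesses $\mathcal P(nL)$.

*End of the proof:* Let $\lambda=\lambda(G)$, which is positive under the hypothesis. Put $g=\varepsilon'\lambda$, with $\varepsilon'\le g_0/2$ small and depending only on $A$.

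The function $\lambda^{-1/2}\,\mathbb E[X_1^2-1\mid Y_1]$ has $L^2$ norm one, and the expression (8) for its signal at scale $1$ equals $c\sqrt\lambda$. After clipping at $\pm B/2$ and centering, the signal is at least $c\sqrt\lambda-O(g)\ge c\sqrt\lambda/2$. Rescaled to have signal $\sqrt g$, the function has variance at most $4\varepsilon'/c^2\le1/(2R+1)$. So $\mathcal P(1)$ holds.

Take $\varepsilon\le t\varepsilon'/2$. Since $D-1/2=2(1/4-d)$, the hypothesis of the theorem implies (9). Hence $\mathcal P(L)$ holds for every $L=n^j$.

By Lemma 4(a) there is an integer $k\ge2$, independent of $L$, such that $\mathbb EF_0F_k\ge gk^{-2D}/4$. The covariance inequality for bounded variables gives

$$4B^2\,\alpha\big((k-1)n^j+1\big)\ge gk^{-2D}/4\qquad\text{for all }j .$$

Thus $Y$ is not strongly mixing, and Theorem 2 is proved.

### 4.3. Other proofs

#### 4.3.1. Proof of Lemma 2

We follow Helson and Szegő [10]. Let $\varphi(z)=(1-z)^{-d}$. Let $u$ and $v$ be trigonometric polynomials with frequencies $\le0$ and $\ge1$ respectively. Then $\int v\bar u\varphi^2=0$, while $|\bar\varphi/\varphi-\cos\pi d|\le\sin\pi d$ on the circle. So in $L^2(|\varphi|^2)$ we have $|\langle u,v\rangle|\le\sin(\pi d)\|u\|\|v\|$, and hence

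$$\|u+v\|^2\ge(1-2^{-1/2})(\|u\|^2+\|v\|^2).$$

With another constant, this inequality passes to the comparable density $f$. Thus correlations between linear forms in the past and in the future are at most some $\rho_0(A)\in(0,1)$.

Nelson's hypercontractive inequality [15] then gives $\mathbb E|\phi\psi|\le\|\phi\|_p\|\psi\|_p$ with $p=1+\rho_0$. Since $\|\phi-\phi^T\|_p^p\le T^{p-2}\|\phi\|_2^2$, both assertions follow.

#### 4.3.2. Proof of Lemma 3

Let $\psi$ be a function on $\{1,\dots,L\}$. Extend it linearly to zero over $L$ further sites on each side. We have

$$1/f\preccurlyeq L^{-2d}\big(1+L^2|1-e^{i\theta}|^2\big).$$

Cauchy–Schwarz and Parseval's identity therefore give, with $\nabla$ the first difference and the maxima taken in the block,

$$\Big|\sum_iu_i\psi(i)\Big|\preccurlyeq\|Z\|_2\,L^{D/2}\big(\max|\psi|+L\max|\nabla\psi|\big).$$

The choice $\psi=1$ gives the first assertion.

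For the second, apply this inequality in each variable to $\psi(i,j)=r(kL+j-i)-c(kL)^{-D}$. By H($A,d$), each of $|\psi|$, $L|\nabla_i\psi|$, $L|\nabla_j\psi|$ and $L^2|\nabla_i\nabla_j\psi|$ is $\preccurlyeq L^{-D}k^{-D-1}$.

#### 4.3.3. Proof of Lemma 4

*The diagram expansion:* We use a dimension-free form of an estimate going back to Taqqu [18]. Consider at most four jointly Gaussian vectors whose pairwise canonical correlations are at most $\epsilon_{ij}\le1/10$. Let $\phi_i\in L^4$ be a function of the $i$th vector. Then

$$\mathbb E\prod_i\phi_i=\sum_\gamma c_\gamma,\qquad|c_\gamma|\le\prod_i\|\phi_i\|_2\prod_{i<j}(3\epsilon_{ij})^{\gamma_{ij}},\tag{16}$$

where $\gamma$ runs over loopless multigraphs with edge multiplicities $\gamma_{ij}$.

To describe $c_\gamma$, let $q_i$ be the degree of $i$. Contract the Wiener chaos kernels of order $q_i$ of the $\phi_i$ along the edges, each edge carrying a cross-covariance operator. Multiply by $\prod q_i!/\prod\gamma_{ij}!$.

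For polynomials, the identity in (16) is Wick's formula. Repeated use of Cauchy–Schwarz bounds the contraction by the product of the norms of the kernels and of the edge operators. The kernel of order $q_i$ has norm at most $\|\phi_i\|_2/\sqrt{q_i!}$, and $q_i!/\prod_j\gamma_{ij}!\le3^{q_i}$. This gives the bound. The general case follows by density of polynomials in $L^4$.

An even function has only even degrees, and a centered one has no degree zero. By Lemma 3, choose $k_0$ so that blocks at offset $kL$ with $k\ge k_0$ have canonical correlation at most $1/10$. Their cross-covariance operator is $k^{-D}\ell\otimes\ell+O(k^{-D-1})$. By (8), the second kernel of $F$ paired with $e\otimes e$ equals $a/2$.

*Proof of (a):* For $k<k_0$ the claim follows from (8) and Cauchy–Schwarz. For $k\ge k_0$, the double edge contributes $\frac12a^2k^{-2D}+O(\|F\|_2^2k^{-2D-1})$. The remaining graphs contribute $O(\|F\|_2^2k^{-4D})$.

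*Proof of (b):* Adjoin a standard Gaussian variable $\zeta$ with $\mathbb E\zeta Z=\delta\,\ell(Z)$ for the linear forms $Z$ of both blocks. This is possible, with all canonical correlations at most $1/10$, if $\delta=\delta(A)$ is small. By the Cameron–Martin formula,

$$\delta^2a_L(F_0F_k)=\mathbb E[F_0F_k(\zeta^2-1)].$$

In (16), the only non-zero term with fewer than two edges between the blocks is the triangle. It equals $\delta^2\big(8(a/2)^2k^{-D}+O(\|F\|_2^2k^{-D-1})\big)$. The other terms sum to $O(\|F\|_2^2k^{-2D})$.

*Proof of (c):* Start with the intervals $[x_i,x_i+W)$ and $W=1$. Whenever two left endpoints are less than $k_0W$ apart, discard the larger one and replace $W$ by $(k_0+1)W$. After at most three steps, the points are covered by intervals of common length $W\preccurlyeq1$ whose left endpoints are at least $k_0W$ apart.

If only one interval remains, then $\Pi$ and $\Delta^{-1/2}$ are bounded below and the claim is trivial. Otherwise, regard each interval as one Gaussian vector of length $WL$. By Lemma 3, the $\epsilon_{ij}$ may be taken at most $1/10$ and $\preccurlyeq w$ of the corresponding distances.

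Multiply the cross-covariances by parameters $s_{ij}\in[0,1]$. Since $F$ is centered, $\kappa$ is a moment minus, when $m=4$, three products of two moments. By (16), $\kappa$ is a power series in the $s_{ij}$. Its coefficients are $\preccurlyeq B^m\prod(6\epsilon_{ij})^{\gamma_{ij}}$, and only graphs with even degrees occur. Moreover $\kappa$ vanishes whenever all the $s_{ij}$ across some cut are zero. So only connected graphs occur.

Each such graph is obtained by adding pairs of parallel edges to a graph with the same support and multiplicities at most two. Summing over these additions costs a bounded factor. The reduced graph has an Euler circuit. Skipping repeated vertices, by means of $w(u)w(v)\le w(u+v)$, turns this circuit into a cycle through all the intervals. Hence $|\kappa|\preccurlyeq B^m\Pi$, which proves (c) when $\Delta\le k_0$.

If $\Delta>k_0$, no intervals were merged. A graph other than a Hamiltonian cycle requires an added pair of edges or at least one skip. Either gains a factor $O(\Delta^{-1/2})$, because

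$$w(u)w(v)\le\sqrt2\,\Delta^{-1/2}\,w(u+v)\qquad\text{when }1+|u|,\ 1+|v|\ge\Delta .$$

Finally, a Hamiltonian cycle involves only the second kernel of $F$. Replacing each edge operator by its rank-one part, its contribution is

$$2^m(a/2)^m\prod|x_i-x_j|^{-D}+O\Big(B^m\Delta^{-1}\prod w(x_i-x_j)\Big).$$

This proves (c).

#### 4.3.4. Proof of the corollaries

Only the bound on $\rho(n)$ in Corollary 1 does not follow directly from the theorems. Let $\phi$ and $\psi$ be functions of $(Y_i)_{i\le0}$ and $(Y_i)_{i\ge n}$ with $L^2$ norm one. By Lemma 2,

$$|\operatorname{Cov}(\phi,\psi)|\le4T^2\alpha(n)+O(T^{-\eta}).$$

Optimising in $T$ gives $\rho(n)=O\big(\alpha(n)^{\eta/(2+\eta)}\big)$. Since $\alpha(n)\le\beta(n)$, Theorem 1 completes the proof.
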